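# Average-Case Gaps of the Lower Bounds for Two-Dimensional Level Packing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the expected distance from the optimum of the lower bounds of Lodi, Martello and Vigo for level strip packing and level bin packing. The containers have unit sides, the $n$ items have uniform heights on $(0,a]$, and their widths have a bounded non-increasing density on $(0,b]$ with mean $\mu$. All sizes are independent and $a,b<1$. If $1/\mu$ is not an integer, or if the widths are uniform, we show that the expected gap of each bound is $\Theta(n^{1/k})$, with $k=\lfloor 1/\mu\rfloor$. We then consider strip packing with rotation by $90^\circ$, for items with both sides uniform on $(0,b]$. We prove that $k$ changes from $\lfloor 2/b\rfloor$ to $\lfloor (1+\sqrt2)/b\rfloor$, provided $(1+\sqrt2)/b$ is not an integer.

## 1 Introduction

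Consider $n$ rectangular items with widths $w_j$ and heights $h_j$ in $(0,1]$. A *level* is a set of items of total width at most 1, and its height is that of its tallest item. Two problems ask for a partition of the items into levels:

- in *level strip packing* (2LSP), the levels are stacked, and their total height has to be minimized;
- in *level bin packing* (2LBP), the levels are stacked in unit square bins, and the number of bins has to be minimized.

Lodi, Martello and Vigo [11] compared the area bounds for these problems with the LP relaxations of compact models, and with combinatorial bounds obtained by slicing the items. The latter have worst-case ratios $1/2$ and $1/4$. In their experiments the bounds were close to the best known solutions on the classes where the container is much wider than the average item, although these classes were the hardest to solve. They suggested the ratio between the two widths as a possible explanation. We ask how the gap between bound and optimum actually depends on this ratio.

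The corresponding question for the one-dimensional bin packing problem (1BP) is classical (see Coffman and Lueker [3]). The expected waste of an optimal packing is $\Theta(\sqrt n)$ for sizes uniform on $(0,1]$, while Bentley, Johnson, Leighton, McGeoch and McGeoch [1] showed that it is bounded for sizes uniform on $(0,b]$, $b\le 1/2$. The closest work in two dimensions is that of Coffman and Shor [4]. For sides uniform on $(0,1]$, they obtained expected waste of order $\sqrt n\log^{3/4}n$ with a level algorithm.

Algorithms of this kind sort the items by height and apply an on-line 1BP algorithm to the widths. On-line 1BP algorithms with error $O(\sqrt n\log^{3/4}n)$ exist for all distributions (Rhee and Talagrand [13]), but none has expected waste $o(\sqrt n)$ for sizes uniform on $(0,b]$ (Coffman et al. [2]). In the worst case, Eisenbrand, Kakimura, Rothvoß and Sanità [5] bounded by $O(\sqrt n\log^{3/2}n)$ the gap of the column generation relaxation of 2LSP, which they call train delivery. We know of no earlier estimate below $\sqrt n$ for the waste of level packings of continuous random items.

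In this paper we show that, for a wide family of distributions, the integer part $k$ of the ratio singled out in [11] determines the order of the gap, which is $n^{1/k}$. The reason is a trade-off. If the items of a level are chosen among $r$ items that are consecutive in height, the differences in height waste a total area of order $r$. Each item then belongs to about $r^{k-1}$ candidate levels of $k$ items, so the unused widths waste an area of order $n/r^{k-1}$. The two terms balance at $r=n^{1/k}$. The main difficulty is to pack *all* the items at this cost, when a typical item lies in only a bounded number of sufficiently full levels of $k$ items.

The model and the main theorem are given in the next section. In Section 3 we prove the lower bound. In Section 4 we show how to pack most of a random sample into almost full levels, and in Section 5 we iterate this step to obtain the upper bounds. Rotation is treated in Section 6. In Section 7 we apply the results to the test classes of [11].

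## 2 Probabilistic Model

Unless otherwise stated, we assume that

(i) all widths and heights are independent;

(ii) the widths have a bounded non-increasing density $f$ on $(0,b]$, $b<1$, with mean $\mu$ (so $\mu<1/2$);

(iii) the heights are uniform on $(0,a]$, $a<1$.

Constants may depend on the distribution, but not on $n$.

Let $z^s$ and $z^b$ be the optimal values of 2LSP and 2LBP, and let $A=\sum_j w_jh_j$. Clearly $A\le z^s\le z^b$. The *waste* of a level $S$ of height $\hat h$ is

$$\hat h-\sum_{j\in S}w_jh_j=\hat h\Big(1-\sum_{j\in S}w_j\Big)+\sum_{j\in S}w_j(\hat h-h_j),\tag{1}$$

so $z^s-A$ is the minimum total waste. We call $1-\sum_{j\in S}w_j$ the *slack* of $S$. A level is *$\delta$-full* if its slack is at most $\delta$.

We recall the bounds of [11], omitting the final rounding of the strip bounds since our data are real. Algorithm CUT-S takes the items by non-increasing height and fills each level completely, slicing an item vertically when needed. The total height of its levels is $L^s_{cut}$, and $L^b_{cut}=\lceil L^s_{cut}\rceil$. The area bounds $L_a$ and the LP bounds $L_c$ satisfy

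$$A=L^s_a\le L^s_c\le L^s_{cut}\le z^s,\qquad \lceil A\rceil=L^b_a\le L^b_c\le L^b_{cut}\le L2^b_{cut}\le z^b.$$

Here $L2^b_{cut}$ is a lower bound for the 1BP instance given by the heights of the CUT-S levels. The item area in a CUT-S level is at least the height of the next level. Hence

$$L^s_{cut}\le A+1,\qquad L^b_{cut}\le A+2.\tag{2}$$

**Theorem 1** *Assume (i)–(iii), let $k=\lfloor1/\mu\rfloor$, and suppose that $1/\mu$ is not an integer or that $f$ is uniform. Then*

$$\mathbb E(z^s-L)=\Theta(n^{1/k})\quad\text{for } L\in\{L^s_a,L^s_c,L^s_{cut}\},$$

$$\mathbb E(z^b-L)=\Theta(n^{1/k})\quad\text{for } L\in\{L^b_a,L^b_c,L^b_{cut},L2^b_{cut}\}.$$

The proof is completed in Section 5.3.

### 2.1 Known Results

A *mix* of *order* $j\ge2$ and *sum* $c$ is a random vector $(X_1,\dots,X_j)$ of non-negative variables with $X_1+\dots+X_j=c$, in which each $X_l$ has a density $g_l$. Its *profile* is $g_1+\dots+g_j$.

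Besides the Chernoff–Hoeffding and bounded differences inequalities (see McDiarmid [12]), we use the following results.

**(R1)** (Wang and Wang [14].) A non-increasing density on $(0,1]$ with mean $1/k$, $k\ge2$, is the common marginal of a mix of order $k$ and sum 1.

**(R2)** (Wang and Wang [15].) Consider $j\ge2$ intervals, none longer than all the others together. The uniform densities on them are the marginals of a mix, whose sum is the sum of the midpoints.

**(R3)** (Kahn [8].) For every $j$ and $\eta>0$ there is $\alpha>0$ with the following property. Let the edges of a $j$-uniform hypergraph have non-negative weights, summing to at most 1 over the edges through any vertex, and to at most $\alpha$ over the edges through any two vertices. Then there is a matching whose cardinality is at least $1-\eta$ times the total weight.

**(R4)** (Coffman et al. [2].) Let $c\ge J$ be positive integers. A list with equally many items of each size $1,\dots,J$ can be packed into completely full bins of capacity $c$ whenever $c$ divides its total size.

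**(R5)** (Hoberg and Rothvoss [7].) If the Gilmore–Gomory relaxation of a 1BP instance has value $v$, then its optimum is at most $v+O(\log(v+2))$. In this relaxation a pattern may use any number of copies of each size.

## 3 A Lower Bound on the Waste

We first show that few small levels can have little waste. The argument is a first moment count, of the kind used for number partitioning by Karmarkar, Karp, Lueker and Odlyzko [9].

**Lemma 1** *Let the items be independent, with a common bounded density on $(0,1]^2$. For all $k\ge1$ and $\alpha\in(0,1)$ there is $\sigma>0$ such that the following holds with probability tending to 1. Every level packing, with or without rotation, in which at least $\alpha n$ levels have at most $k$ items has waste at least $\sigma n^{1/k}$.*

**Proof** Let $B$ bound the density. Call an item *thin* if one of its sides is smaller than $\eta$, where $\eta$ is chosen so that this has probability at most $\alpha/8$. Define $\tau$ by $4B\tau/\eta=\frac{\alpha}{8k}\,n^{1/k-1}$. Call a set of $j\le k$ non-thin items *cheap* if, in some orientation, it forms a level of waste at most $\tau$.

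By (1), such a level has slack at most $\tau/\eta$, and its item heights differ by at most $\tau/\eta$. For each of the $2^j$ orientations, these conditions define a subset of $(0,1]^{2j}$ of volume at most $(2\tau/\eta)^j$. The expected number of cheap sets is therefore at most

$$\sum_{j=1}^k(4Bn\tau/\eta)^j\le\alpha n/8.$$

Let $Y$ be the number of thin items plus the maximum number of disjoint cheap sets. We have $\mathbb EY\le\alpha n/4$, and changing one item changes $Y$ by at most 2. Hence $Y\le\alpha n/2$ with probability tending to 1. In this case at least $\alpha n/2$ levels have waste greater than $\tau$. $\square$

**Theorem 2** *Assume (i)–(iii) and let $k=\lfloor1/\mu\rfloor$. There is $\sigma>0$ such that $z^b\ge z^s\ge A+\sigma n^{1/k}$ with probability tending to 1.*

**Proof** Any packing has at least $\sum_jw_j$ levels, and at most $n/(k+1)$ of them have more than $k$ items. Since $\mu>1/(k+1)$, the law of large numbers and Lemma 1 give the claim. $\square$

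## 4 Filling the Levels

This section concerns the widths only. We fix an integer $k\ge2$ and distinguish two cases:

- the *regular* case, where $\mu<1/k$;
- the *critical* case, where $k\ge3$, $b=2/k$ and $f$ is uniform on $(0,b]$, so that $\mu=1/k$.

A function is *perfect* if it is a countable non-negative combination of profiles of mixes of sum 1. The orders of these mixes must be at least $k$ in the regular case, and exactly $k$ in the critical case. Note that a mixture of mixes of the same order and sum is again a mix.

### 4.1 Decomposing the Density

We show that $f$ is perfect, and that it can accommodate an extra item of arbitrary width $x$. The repeated removal of symmetric intervals used below is a classical device for 1BP (see [3]).

**Lemma 2** *The density $f$ is perfect. Moreover, there are a constant $M\ge1$ and a function $\psi$ such that, for every $x\in[0,b]$, some mix of sum $1-x$ has a profile $p_x$ for which*

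$$Mf+(x-1/k)\psi-p_x\tag{3}$$

*is perfect. In the regular case this mix has order at least $k$, and $\psi=0$. In the critical case it has order $k-1$, $|\psi|\le2kf$ and $\int\psi=0$.*

**Proof** Consider first the regular case, and let $\mathbf 1_\beta$ be the indicator of $(0,\beta]$. For $0<\beta<2/k$, let $j\ge k$ be the largest integer with $j\beta<2$, and put $\beta'=2/j-\beta$. Then $0<\beta'\le\beta/2$, and $(\beta',\beta]$ has midpoint $1/j$. By (R2), $\mathbf 1_\beta-\mathbf 1_{\beta'}$ is perfect. Iterating this removal shows that $\mathbf 1_\beta$ is perfect.

Write $f=\int\mathbf 1_\beta\,d\pi(\beta)$, where $\pi$ is a finite measure on $(0,b]$. Let $\pi_-$ and $\pi_+$ be its restrictions to $\beta<2/k$ and $\beta\ge2/k$. Since $\mu<1/k$, there is $\theta\in[0,1)$ such that $\int\mathbf 1_\beta\,d(\pi_++\theta\pi_-)$ is zero or a multiple of a density of mean $1/k$. This part of $f$ is perfect by (R1). The remaining part, $(1-\theta)\int\mathbf 1_\beta\,d\pi_-$, is perfect and non-zero. Thus $f$ is perfect.

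In the remaining part, stop the removals as soon as the right endpoint is at most $(1-b)/k$. Keeping only the endpoints in a suitable short interval, we obtain

$$f=f_0+\int\mathbf 1_\beta\,d\pi'(\beta),$$

where $f_0$ is perfect and $\pi'$ is a measure of mass $|\pi'|>0$ on $[0.9\lambda,\lambda]$, for some $0<\lambda\le(1-b)/k$.

Given $x$, put $c=1-x$, $j=\lfloor2c/\lambda\rfloor\ge2k$ and $\beta^*=2c/j-\beta$. Since $\lambda\le2c/j\le1.25\lambda$, we have $0\le\beta^*\le0.35\lambda$ on the support of $\pi'$. Draw $\beta$ with probability proportional to $(\beta-\beta^*)\,d\pi'(\beta)$, and then take a mix of $j$ variables uniform on $(\beta^*,\beta]$. The result is a mix of sum $c$ with profile

$$p_x=m_x\int(\mathbf 1_\beta-\mathbf 1_{\beta^*})\,d\pi',\qquad m_x=\frac{j}{\int(\beta-\beta^*)\,d\pi'}\le\frac4{\lambda^2|\pi'|}.$$

For $M=\max\{1,4/(\lambda^2|\pi'|)\}$, the function

$$Mf-p_x=Mf_0+(M-m_x)\int\mathbf 1_\beta\,d\pi'+m_x\int\mathbf 1_{\beta^*}\,d\pi'$$

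is perfect.

In the critical case, $f$ is perfect by (R2). We use the coordinate $u=kw-1$. Then $f$ becomes uniform on $(-1,1)$, the mixes of order $k$ must have sum 0, and the mix for $x$ must have sum $-\xi$, where $\xi=kx-1$. By symmetry we may assume $\xi\ge0$.

Let $y=2\xi/(k-1)\in[0,1]$. For $x$ we take a mix of $k-1$ variables uniform on $(-1,1-y)$. Its profile $p_x$ equals $d=(k-1)/(2-y)$ on this interval.

If $0<y<1$, (R2) gives a mix of order $k$ and sum 0 whose marginals are uniform on $(1-y,1)$, $(-1,0)$, $(-1,y)$ and $k-3$ copies of $(-1,1)$. Let $\Gamma_y$ be its profile. Define $\nu$ and $\nu'$ by

$$\frac{\nu}{y}=d+\frac{\nu'}{2-y},\qquad\frac{\nu'}{1-y}=\frac{\nu}{1+y}.$$

As $(1+y)(2-y)\ge2$, the solution satisfies $0\le\nu'\le\nu\le2d$. The two equations cancel the jumps of $P=p_x+\nu\Gamma_y+\nu'\Gamma_{1-y}$ at $1-y$ and at $y$. Hence $P$ is constant on $(-1,0)$ and on $(0,1)$. For $y\in\{0,1\}$ the same holds for $P=p_x$.

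The function $P$ has integral $m\le4k^2$ and first moment $-\xi$. It follows that $P=(m-2\xi\,\mathrm{sgn}\,u)f$. Take $M=4k^2$ and $\psi=-2k(\mathrm{sgn}\,u)f$. Then (3) equals $(M-m)f+(P-p_x)$, which is perfect. $\square$

### 4.2 From Mixes to Levels

**Lemma 3** *Fix $\varepsilon\in(0,1)$ and a mix of order $j$, sum $c$ and marginals $g_1,\dots,g_j$. There are $\rho,D>0$ such that the following holds for all large $s$ and all $\delta\in(0,\rho]$. Let $c_1,\dots,c_s\in[c-\rho,c+\rho]$ be capacities, at most $\delta s^j/D$ of which lie in any closed interval of length $\delta$. Draw $j$ independent lists, list $l$ consisting of $s$ independent widths with density $g_l$. Then one can assign disjoint $j$-tuples, with one item from each list, to an expected number of at least $(1-\varepsilon)s$ capacities, so that the tuple assigned to $c_i$ has total width in $[c_i-\delta,c_i]$.*

**Proof** We build a fractional matching and apply (R3). Let $\eta=\varepsilon/(2j+3)$. Choose $\kappa\in(0,1]$ and $\rho>0$ so that, for all $l$,

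$$\int_{\{g_l<\kappa\}}g_l\le\eta,\qquad\|g_l(\cdot-t)-g_l\|_1\le\eta\quad\text{for }|t|\le(j+1)\rho.$$

Let $X$ be the mix. Independently, draw $Z_0$ uniformly from $[0,\delta]$ and $Z_1,\dots,Z_{j-1}$ uniformly from $[-\rho,\rho]$. The vector

$$X+\Big(Z_1,\dots,Z_{j-1},\;c_i-c-\sum_{l=0}^{j-1}Z_l\Big)$$

has a density $\phi_i\le(2\rho)^{1-j}/\delta$, which vanishes outside the slab $c_i-\delta\le\sum_ly_l\le c_i$. Its marginals $\phi_{il}$ satisfy $\|\phi_{il}-g_l\|_1\le\eta$. Define

$$F_i(y)=(1-\eta)\,\phi_i(y)\Big/\prod_{l=1}^j\max\{g_l(y_l),\phi_{il}(y_l)\}$$

if $g_l(y_l)\ge\kappa$ for all $l$, and $F_i(y)=0$ otherwise. Put $B=(2\rho)^{1-j}\kappa^{-j}$. When the $y_l$ are independent with densities $g_l$, we have:

(a) $\mathbb EF_i\ge1-(2j+1)\eta$, because $\int_{\{g_l\ge\kappa\}}\min\{g_l,\phi_{il}\}\ge1-2\eta$ for each $l$;

(b) $\mathbb E(F_i\mid y_l)\le1-\eta$ for each $l$;

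(c) $F_i\le B/\delta$, and the conditional expectation of $F_i$ given all coordinates but one is at most $B$.

Consider the hypergraph whose vertices are the $s$ capacities and the $js$ items. An edge $e=(i,y)$ consists of a capacity and one item from each list, and has weight $\omega(e)=F_i(y)/s^j$. Let

$$\Phi=\mathbb E\sum_{e,e':\,|e\cap e'|\ge2}\omega(e)\,\omega(e').$$

Fix $e$ and its widths. By (c) and the assumption on the capacities, the edges with the same items as $e$ have total weight at most $B/D$. At most $(j+1)^2s^{j-1}$ other edges meet $e$ in two or more vertices. Each contains an item outside $e$, so it has conditional expected weight at most $B/s^j$. The expected total weight is at most $s$, hence

$$\Phi\le s\big(B/D+(j+1)^2B/s\big).\tag{4}$$

Let $S_v$ be the weight of the edges through vertex $v$. Let $m_v$ be its mean, conditional on the width of $v$ if $v$ is an item. By (b), $m_v\le1-\eta$. Edges that meet only in $v$ have conditionally independent weights, so

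$$\sum_v\mathbb E(S_v-m_v)^2\le(j+1)\Phi.$$

Moreover, $S_v>1$ implies $S_v\le(S_v-m_v)^2/\eta^2$. The weights $S_{uv}$ of the edges through two vertices satisfy $\sum_{\{u,v\}}\mathbb ES_{uv}^2\le(j+1)^2\Phi$.

Take $\alpha$ from (R3), for $j+1$ and $\eta$. Delete the edges of weight zero, those through a vertex with $S_v>1$, and those through a pair with $S_{uv}>\alpha$. The expected deleted weight is at most $(j+1)\Phi/\eta^2+(j+1)^2\Phi/\alpha$. By (4), this is at most $\eta s$ when $D$ and $s$ are large. Then (a) and (R3) give a matching of expected cardinality at least $(1-\eta)(1-(2j+2)\eta)s\ge(1-\varepsilon)s$. $\square$

We now combine the two lemmas. It is essential that the constant $\gamma$ below does not depend on $\varepsilon$.

**Lemma 4** *Let $\gamma=1/M$. For every $\varepsilon\in(0,1)$ there are $C,\eta,\sigma>0$ such that the following holds for all large $r$ and all $\delta$ with $Cr^{1-k}\le\delta\le r^{-1/2}$. Fix at most $\gamma r$ "old" items with widths in $(0,b]$, and draw $r$ "fresh" widths independently from $f$. In the critical case, assume also that*

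*(A) the sum of $w-1/k$ over the old items has absolute value at most $\eta r$;*

*(B) no closed interval of length $\delta$ contains more than $\delta r^{k-1}/C$ old widths.*

*Then, with probability at least $1-\exp(-\sigma r)$, all but at most $\varepsilon r$ of the items can be partitioned into $\delta$-full levels. In the critical case, each of these levels has exactly $k$ items.*

**Proof** Let $\eta=\varepsilon/(30k)$. All applications of Lemma 3 are made with error $\eta$. For each $x\in[0,b]$, let $\rho(x)$ be the smaller of $\eta$ and the constant $\rho$ of the mix associated with $x$ by Lemma 2. By compactness, the intervals $(x-\rho(x),x+\rho(x))$ with $x$ in some finite set $\mathcal X$ cover $[0,b]$. Assign each old item to an $x\in\mathcal X$ whose interval contains its width, and let $o_x$ be the number of items assigned to $x$.

With $\Delta=\sum_xo_x(x-1/k)$, we have

$$\sum_xo_xp_x+\sum_xo_x\big(Mf+(x-1/k)\psi-p_x\big)+\Big(r-M\sum_xo_x\Big)f=rf+\Delta\psi.\tag{5}$$

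In the critical case $|\Delta|\le2\eta r$ by (A). In both cases, therefore, the right-hand side has integral $r$ and is at most $(1+4k\eta)rf$.

On the left-hand side, replace $f$ and each function (3) by a finite partial sum of its expansion into profiles, losing at most $\eta$ of its integral. The total loss is at most $\eta r$. Only a finite family $\mathcal M$ of mixes remains, of orders at most some $J$. This family depends neither on $r$ nor on the old items.

Divide the coefficient of each mix by $1+4k\eta$ and round it down. Then set it to zero if it is smaller than $\eta'r$, where $\eta'=\eta/(J|\mathcal M|)$. Denote the resulting integers by $s_m$, and the marginals of $m\in\mathcal M$ by $g_{ml}$. We obtain

$$\sum_{m,l}s_mg_{ml}\le rf,\qquad\int\sum_{m,l}s_mg_{ml}\ge r-(4k+2)\eta r-O(1).$$

If $m$ is the mix of some $x\in\mathcal X$, give it $s_m$ of the old items assigned to $x$, an item of width $w$ defining the capacity $1-w$. This leaves at most $(4k+1)\eta r+O(1)$ old items unused. Every other mix $m$ receives $s_m$ capacities equal to 1.

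Put a fresh item of width $w$ in list $(m,l)$ with probability $s_mg_{ml}(w)/(rf(w))$, and in no list with the remaining probability. Given these choices, the widths in list $(m,l)$ are independent with density $g_{ml}$. The length of the list is binomial with mean $s_m$. Bring it to exactly $s_m$ by discarding items or adding independent fictitious ones. The expected number of such corrections is $O(\sqrt r)$.

Choose $C$ so that $C(\eta')^{k-1}$ exceeds the constants $D$ of all the mixes of $\mathcal M$. For $s_m>0$ we then have

$$\delta s_m^{k-1}/D\ \ge\ \delta r^{k-1}/C\ \ge\ 1.$$

Hence the capacity condition of Lemma 3 holds automatically for mixes of order at least $k$, and follows from (B) for those of order $k-1$. Apply Lemma 3 to each mix with $s_m>0$, and dissolve the levels that contain fictitious items. The expected number of unpacked items is at most $(8k+5)\eta r+O(\sqrt r)\le\varepsilon r/2$.

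Finally, consider the minimum number of items left unpacked by a family of disjoint $\delta$-full levels of at most $J+1$ items (exactly $k$ in the critical case). Its mean is at most $\varepsilon r/2$, and changing one fresh width changes it by at most $J+1$. The bounded differences inequality gives the claim. $\square$

## 5 Upper Bounds on the Waste

### 5.1 An Upper Bound for 2LSP

The items left by Lemma 4 in neighboring height ranges are collected, and packed together with fresh items reserved for this purpose. The scheme follows the idea of iterative absorption (see, e.g., Glock, Kühn, Lo and Osthus [6]). We use it only to prove the existence of a packing.

Fix $q=2^Q$ with an integer $Q\ge4k$, and apply Lemma 4 with $\varepsilon=\gamma/(8q)$. Let $r$ be the power of two with $n^{1/k}\le r<2n^{1/k}$, and let $\bar t$ be the largest integer with $q^{\bar t}r\le n$. In the regular case we set

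$$r_t=r/2^t,\qquad\delta_t=Cr_t^{1-k}\qquad(t=0,\dots,\bar t).$$

Since $q^t\le r^{k-1}$, we have $2^t\le r^{1/4}$ and $r_t\ge r^{3/4}$.

**Algorithm MERGE-S**

Step 1: sort the items by non-increasing height. A *0-block* consists of $r_0$ consecutive items, its fresh items. A *$t$-block* consists of $q$ consecutive $(t-1)$-blocks, its *children*, followed by $r_t$ fresh items. Cut the list into consecutive $\bar t$-blocks, the last of which may be incomplete.

Step 2: process the complete $t$-blocks for $t=0,\dots,\bar t$. The old items of a block are those left by its children. Pack its old and fresh items into $\delta_t$-full levels as in Lemma 4, by a fixed rule that depends only on the widths. If this is impossible, abort and use one level per item for the whole instance.

Step 3: put each remaining item in a level of its own.

**Theorem 3** *Let the heights be arbitrary fixed numbers in $(0,1]$, and let the widths be independent and satisfy (ii). If $k\ge2$ is an integer with $\mu<1/k$, then $\mathbb E(z^s-A)=O(n^{1/k})$.*

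**Proof** A $t$-block receives at most $q\varepsilon r_{t-1}\le\gamma r_t$ old items, and these are independent of its fresh widths. Hence Lemma 4 applies, and the probability of aborting is at most $n\exp(-\sigma r^{3/4})$. This event contributes $o(1)$ to the expected waste.

For each $t$, at most one non-empty $t$-block is incomplete, and at most $q$ complete $t$-blocks have no complete parent. Step 3 thus handles at most $\sum_t(1+q\varepsilon)r_t=O(r)$ items.

A $t$-block forms at most $2r_t$ levels. By (1), each of them wastes at most $\delta_t$ plus the difference between the extreme heights in the block. For fixed $t$ these differences sum to at most 1, and there are at most $r^{k-1}/q^t$ complete blocks. The waste of Step 2 is therefore at most

$$\sum_t2r_t\big(1+\delta_tr^{k-1}/q^t\big).\tag{6}$$

Since $\delta_tr^{k-1}/q^t=C(2^{k-1}/q)^t\le C$, this is $O(r)$. $\square$

### 5.2 The Critical Case

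When $\mu=1/k$, the random fluctuations of the total width eventually violate condition (A). We use levels of exactly $k$ items until this is about to happen. By then so few items remain that levels of $k-1$ items are affordable.

**Theorem 4** *Let the heights be arbitrary fixed numbers in $(0,1]$, and let the widths be independent and uniform on $(0,2/k]$, for an integer $k\ge3$. Then $\mathbb E(z^s-A)=O(n^{1/k})$.*

**Proof** The density is critical for $k$ and regular for $k-1$, so two versions of Lemma 4 are available. Let $\gamma$ be the smaller of their two constants, and let $q,\varepsilon,r,\bar t$ be as before. Let $C$ and $\eta$ come from the critical version, and $C'$ from the regular one.

Let $T$ be the largest integer with $q^T\le\zeta r$, where $\zeta\in(0,1]$ is a small constant chosen below. For large $n$ we have $1\le T\le\bar t$. Set

$$r_t=r\,2^{-\min\{t,\,|t-T|\}},\qquad K_t=4kQ\,2^t,\qquad\delta_t=\begin{cases}CK_t\,r_t^{1-k}&(t<T),\\ C'r_t^{2-k}&(t\ge T).\end{cases}$$

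Then $r_T=r$, $r_t\ge r^{3/4}$, $r_{t-1}\le2r_t$ and $\sum_tr_t\le5r$. For large $n$ we also have $\delta_t\le r_t^{-1/2}$. The quantity $\delta_tr^{k-1}/q^t$ is at most $CK_0$ for $t<T$, and at most $C'q/\zeta$ for $t\ge T$. Hence (6) is still $O(r)$. We modify Step 2 as follows.

*Blocks with $t<T$.* These use the critical version of Lemma 4. Such a block *fails* if one of the following occurs:

(F1) the sum of $w-1/k$ over all the items of its children exceeds $\eta r_t/2$ in absolute value;

(F2) some closed interval of length $\delta_t$ contains more than $K_t$ widths of these items;

(F3) its old items satisfy the hypotheses of Lemma 4, but the required packing does not exist.

A block is *bad* if it or one of its descendants fails, and *good* otherwise. A bad block forms no levels and leaves all its old and fresh items to its parent.

We check that a good block satisfies the hypotheses of Lemma 4, and hence leaves at most $\varepsilon r_t$ items. By induction it has at most $q\varepsilon r_{t-1}\le\gamma r_t$ old items. Condition (B) holds because (F2) does not occur. In a level of $k$ items, the sum of $w-1/k$ is minus the slack. The sums in (A) and (F1) thus differ by the total slack of the levels formed by the descendants. Since $k\ge3$, this is at most

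$$\sum_{u<t}2q^{t-u}r_u\delta_u\le\sum_{u<t}2CK_0\,q^{t-u}4^u/r\le4CK_0.$$

So (A) holds for large $n$.

We next show that a $t$-block fails with probability at most $\varepsilon^2q^{-4i}$, where $i=T-t\ge1$. Its children contain at most $2rq^t\le\zeta2^{-i}r_t^2$ items. By Hoeffding's inequality, (F1) has probability at most $2\exp(-\eta^22^i/(2\zeta))$. If $\zeta$ is small, this is at most $\varepsilon^2q^{-4i}/2$ for all $i\ge1$.

For (F2) it suffices to examine $O(r^k)$ intervals of length $2\delta_t$. The number of widths in one of them is binomial, with mean at most $\zeta2^{-i}r_t^2k\delta_t\le\zeta kC2^{-i}K_t$. If $3\zeta kC\le1$, it reaches $K_t$ with probability at most

$$(3\zeta kC2^{-i})^{K_t}\le2^{-iK_t}\le q^{-4kT}=O(r^{-4k}),$$

where we used $i2^t\ge i+t=T$. Thus (F2) has probability $o(r^{-4})$, and so has (F3). As $q^{-4i}\ge r^{-4}$, the claimed bound follows.

Let $G$ be the number of items left by the children of a complete $T$-block, and let $\Xi$ be the number of its bad descendants. The fresh items of a bad block and the items left by its good children number at most $2r$. Hence $G\le q\varepsilon r+2r\Xi$. There are $q^i$ descendants with $T-t=i$, and a failure of one of them makes $i$ blocks bad. The triangle inequality in $L^2$ gives

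$$\|\Xi\|_2\le\sum_{i\ge1}iq^i\cdot\varepsilon q^{-2i}\le\varepsilon,\qquad\|G\|_2\le(q+2)\varepsilon r\le\gamma r/4.\tag{7}$$

*Blocks with $t\ge T$.* These use the regular version of Lemma 4, with $k-1$ in place of $k$. The $T$-blocks are processed from left to right with the help of a queue. Each adds to the queue the items left by its children, and takes from it up to $m=\lfloor\gamma r\rfloor$ old items. These are independent of its fresh widths. Blocks with $t>T$ are processed as in Step 2. As before, aborting has negligible probability.

The queue lengths satisfy $U_0=0$ and $U_l=\max\{0,U_{l-1}+G_l-m\}$, where the $G_l$ are independent copies of $G$. We bound their means by the argument of Kingman [10]. The variable $U_l$ is distributed as the maximum of a random walk over its first $l$ steps, so $\mathbb EU_l^2$ is non-decreasing. Therefore

$$0\le\mathbb EU_{l+1}^2-\mathbb EU_l^2\le-2(m-\mathbb EG)\,\mathbb EU_l+\mathbb E(G-m)^2.$$

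By (7), $\mathbb EU_l=O(r)$ uniformly in $l$.

Whenever an item is carried from one $T$-block to the next, reduce its height to that of the first item of the next block. The differences between the first heights of consecutive $T$-blocks sum to at most 1, so the expected total reduction is $O(r)$. With the reduced heights, (6) bounds the waste of Step 2. Restoring the heights increases the strip height by at most the total reduction.

Step 3 receives the $O(r)$ items counted in Theorem 3 and the final queue. It also receives at most $2r$ items for each bad block inside the incomplete $T$-block. By the estimate in (7), the expected number of these blocks is at most $\varepsilon$. Hence Step 3 handles $O(r)$ items in expectation. $\square$

### 5.3 An Upper Bound for 2LBP

It remains to allocate the levels to bins. For this it is enough that their heights be evenly spread.

**Lemma 5** *Let $a\in(0,1)$ and $\theta=\min\{a,1-a\}^2/8$. Let $R$ be a large integer, and $J=\lfloor aR\rfloor$. Consider $N$ levels with heights in $(0,a]$ and total height $\Sigma$. Suppose that each interval $((i-1)/R,\,i/R]$, $i=1,\dots,J$, contains at least $m\ge1$ of these heights, where $m$ is an integer with $N\le(1+\theta)mJ$. Then the levels fit into $\Sigma+N/R+O(\log N)$ bins.*

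**Proof** Multiply the heights by $R$ and round them up. We get a 1BP instance with capacity $R$. It consists of $m$ copies of each size $1,\dots,J$, and of at most $\theta mR$ extra elements of size at most $J+1$. By (R5), it suffices to pack it fractionally into completely full bins.

Let $J'=\min\{J,R-J-1\}$. If $J'<J$, the sizes $J'+1,\dots,J$ are symmetric about $R/2$, and their $m$ copies are packed in pairs. The $m$ copies of $1,\dots,J'$ have total size at least $m(J')^2/2\ge\theta mR^2$. By (R4), equal fractional amounts of these sizes exactly fill any integer capacity $c\ge J'$.

Put each extra element in its own bin. The residual capacity is at least $J'$, so it can be filled in this way. This uses a total size of at most $\theta mR^2$. What remains is packed in the same way with $c=R$. $\square$

**Theorem 5** *Under the assumptions of Theorem 1, $\mathbb E(z^b-A)=O(n^{1/k})$.*

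**Proof** Run MERGE-S, modified as in Theorem 4 if $\mu=1/k$. Give each level of Step 3 its own bin, at an expected cost of $O(r)$. We apply Lemma 5 to the $N$ levels of Step 2, with $R=\lfloor n/(\Lambda r)\rfloor$ for a large constant $\Lambda$.

Let $\ell=n/(aR)\ge\Lambda r$. With probability $1-O(1/n)$, all the following hold:

- the algorithm does not abort;
- the total width of the items is at most $(1+\varepsilon)\mu n$;
- each of the $J$ intervals contains at least $(1-\varepsilon)\ell$ item heights;
- each complete 0-block has total width at least $(\mu-\varepsilon)r$ and leaves at most $\varepsilon r$ items, so it forms at least $(\mu-2\varepsilon)r$ levels.

The items with heights in one interval form a run of $\ell'\ge(1-\varepsilon)\ell$ consecutive positions. For $t\ge1$, this run contains at most $(\ell'/(q^tr)+2)r_t$ fresh items of $t$-blocks. Hence at least $(1-2/q)\ell'-12r$ of its positions belong to 0-blocks lying entirely inside it. We may therefore take

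$$m=\big\lfloor(\mu-2\varepsilon)\big((1-\varepsilon)(1-2/q)-12/\Lambda\big)\ell\big\rfloor.$$

All the slacks are $o(1)$, so $N\le(1+\varepsilon+o(1))\mu n$. Also $J\ell=(1-o(1))n$ and $\varepsilon\le1/q$. Thus $N\le(1+\theta)mJ$ if the constants $q$ and $\Lambda$ are large enough. By Lemma 5, the number of bins exceeds the total level height by at most $n/R+O(\log n)=O(r)$. The expected total level height exceeds $\mathbb EA$ by $O(r)$, as shown in Theorems 3 and 4. The exceptional event contributes $O(1)$. $\square$

**Proof of Theorem 1** All the bounds are at least $A$, so the upper estimates follow from Theorems 3, 4 and 5. All the gaps are non-negative, so the lower estimates follow from Theorem 2 and (2), except for $L2^b_{cut}$.

For this bound, apply Lemma 5 to the levels of CUT-S, with $R=\lfloor n^{1-1/(2k)}\rfloor$. With probability tending to 1, the total width is $(1+o(1))\mu n$, and the items with heights in each of the $J$ intervals have total width $(1+o(1))\mu n/(aR)$. CUT-S opens a level whenever the cumulative width passes an integer, so the corresponding numbers of levels differ from these widths by at most 1. Lemma 5 and (2) then give $L2^b_{cut}\le A+O(n^{1/(2k)})$, and Theorem 2 completes the proof. $\square$

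## 6 The Variant with Rotation

Let $z^r$ be the optimal value of 2LSP when the items may be rotated by $90^\circ$. The LP relaxation of the model given in [11] for this variant is at least $A$, since each level pays for the area it contains. It is at most $L^s_c\le A+1$, since rotation is optional. Its gap is thus $z^r-A$ up to one unit.

A natural rule is to stand every item on its shorter side. For sides uniform on $(0,b]$ this reduces the mean width from $b/2$ to $b/3$, but the tallest items still have mean width close to $b/2$. The value that governs the waste turns out to be $b/(1+\sqrt2)$.

**Theorem 6** *Let all widths and heights be independent and uniform on $(0,b]$, $b<1$. If $(1+\sqrt2)/b$ is not an integer, and in particular if $b$ is rational, then*

$$\mathbb E(z^r-A)=\Theta(n^{1/k}),\qquad k=\lfloor(1+\sqrt2)/b\rfloor.$$

**Proof** Note that $k\ge2$. For the upper bound let $c=b/(1+\sqrt2)<1/k$, and rotate exactly the items with $w>c\ge h$. We then pack two groups separately.

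The items of height at most $c$ have widths uniform on $(0,c]$. The other items have a width density proportional to 2 on $(0,c]$ and to 1 on $(c,b]$. This density is non-increasing, with mean

$$\frac{b^2+c^2}{2(b+c)}=c.$$

Given the two groups, the widths are independent of each other and of the heights. Hence Theorem 3 applies to each group.

For the lower bound let $d=1/(k+1)<c$. Define $\varphi(w,h)=(w-d)(h-d)$ if $\max\{w,h\}>d$, and $\varphi(w,h)=0$ otherwise. This function is invariant under rotation. Its mean is

$$\bar\varphi=\frac{(b-d)^2}{4b^2}\big((b-d)^2-2d^2\big),$$

which is positive because $b>(1+\sqrt2)d$.

In either orientation we have $\varphi(w,h)\le(h-d)_+(w-d)$, where $x_+=\max\{x,0\}$. For a level $S$ of height $\hat h$ it follows that

$$\sum_{j\in S}\varphi(w_j,h_j)\le(\hat h-d)_+\sum_{j\in S}(w_j-d)+\sum_{j\in S}(\hat h-h_j).\tag{8}$$

The first term on the right is at most 1, and it is non-positive if $|S|\ge k+1$.

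Choose $\eta>0$ so that an item has a side smaller than $\eta$ with probability at most $\bar\varphi/10$, and let $n_\eta$ be the number of such items. Let $N_k$ be the number of levels with at most $k$ items in an optimal packing. Summing (8) over its levels and using (1), we get

$$\sum_{j=1}^n\varphi(w_j,h_j)\le N_k+(z^r-A)/\eta+n_\eta.$$

By the law of large numbers, with probability tending to 1 either $z^r-A\ge\sqrt n\ge n^{1/k}$ or $N_k\ge\bar\varphi n/4$. In the latter case Lemma 1 gives $z^r-A\ge\sigma n^{1/k}$. $\square$

## 7 Application to the Test Classes

Table 1 lists the orders given by Theorems 1 and 6 for the continuous versions of four classes used in [11]. In these versions both sides are uniform on $(0,b]$.

Table 1: Order of the expected gap between lower bound and optimum.

| Class | $b$ | 2LSP and 2LBP | 2LSP with rotation |
|---|---|---|---|
| 7 | 7/8 | $n^{1/2}$ | $n^{1/2}$ |
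| 8 | 7/20 | $n^{1/5}$ | $n^{1/6}$ |
| 6, 10 | 1/3 | $n^{1/6}$ | $n^{1/7}$ |

The instances of [11] have integer sizes and at most 100 items, so the table is not a numerical prediction for them. It does show that the ratio between container width and mean item width governs the asymptotic quality of the bounds. The order of the gap depends only on the integer part of this ratio, and is the same for all the bounds.

Some cases are not settled here. If $1/\mu=k$ is an integer and $f$ is not uniform, Theorems 2 and 3 place the expected gap for 2LSP between $\Omega(n^{1/k})$ and $O(n^{1/(k-1)})$. Our upper bounds also do not cover $b=1$, or 2LBP with rotation at the improved exponent.
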